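# Superposition Forces Feature Splitting at Every Sparsity Budget: A Sharp Width Law for Random Subspace Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Subspace-aware sparse autoencoders (SASA) are motivated by a covering bound, which forces a vector sparse autoencoder (SAE) to split an $r$-dimensional feature only when fewer than $r$ latents may be active together. We show that group gating has an exponential advantage in width without this restriction.

In our model, $F$ centered Gaussian features occupy random $r$-dimensional subspaces of $\mathbb R^d$. They are present independently, $s$ at a time on average, under Gaussian noise of variance $\sigma^2\ge0$. We assume $d=F^{o(1)}$, $s\ge\log^{12}F$, and $\sigma^2+sr/d\to\nu\in(0,1]$. At any sparsity, a vector SAE then needs $F^{\nu-o(1)}$ latents per feature on average. Below this exponent, a ReLU SAE with polynomially bounded weights explains a vanishing fraction of a typical feature through that feature's latents, and almost all latents selected by any TopK encoder belong to absent features. For $r\gg\log^2F$, both architectures attain the exponent $\nu$. In contrast, one SASA group of $r$ columns per feature suffices once $r\ge C_\nu\log F$. The lower bounds hold however the weights are trained, while the upper bounds are constructions.

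## 1 Introduction

Sparse autoencoders are used to decompose the activations of a language model into units that can be studied one at a time. A recurring obstacle is *feature splitting*, in which one concept is spread over many latents that each respond to a small part of it [2]. Since some features occupy subspaces rather than lines [3], recent architectures gate whole groups of coordinates by their norm. Examples are SASA [1] and block-sparse featurizers [4].

Dalili and Mahdavi [1] support this design with two results. Covering an $r$-dimensional feature by spans of $k<r$ atoms takes many atoms, and an $\ell_1$ penalty prefers additional atoms to a basis. As they note, the first result stops applying at $k=r$, and the second does not cover TopK training. Their matched experiments, however, give vector and group architectures the same number of active coordinates. At that budget a basis represents each feature exactly. Is splitting then an accident of training, or does the vector architecture require it?

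We show that in a random superposition model the architecture requires it, and we determine how much. The obstruction lies in the encoder. Suppose a feature has unit variance in each direction of its subspace, while noise and the other features contribute variance $\nu$. A vector latent sees one projection, whose variance is $1+\nu$ when the feature is present and $\nu$ otherwise. With $N$ latents for each of $F$ features, thresholds must keep the false alarm rate of a latent near $1/(FN)$. Each latent then fires on a fraction $(FN)^{-\nu/(1+\nu)}$ of the occurrences of its feature. Covering the feature requires this fraction to be at least $1/N$, which gives

$$N\approx F^{\nu}.$$

A group gate avoids this cost by pooling all $r$ coordinates before it decides.

This calculation is only a heuristic. Latents can cancel one another's errors, a TopK threshold depends on the input, and interference from a fixed dictionary is not Gaussian. We prove that the exponent survives each of these effects.

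**Contributions.** Under Hypothesis 1 below, we obtain the following results.

- We prove that $F^{\nu-o(1)}$ latents per feature are necessary at every sparsity budget, even without noise. For pointwise gates of polynomial size and precision, the criterion is explained variance. For TopK gates with arbitrary weights, it is whether the selected latents belong to present features.
- We attain the exponent when $r\gg\log^2F$.
- We show that SASA needs only $r$ columns per feature when $r\ge C_\nu\log F$. For $r$ of order $\log F$, the separation is exponential in the feature dimension.
- For independently gated groups, we locate within a factor of two the group width at which polynomial splitting disappears.

When Gaussian noise is present, we also give non-asymptotic lower bounds for arbitrary dictionaries and unbounded weights.

**Roadmap.** Section 2 defines the model. Section 3 states the width law and its lower bounds, and Section 4 gives the constructions. Appendix A discusses related work, and Appendix B contains the proofs.

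## 2 Problem Formulation and Preliminaries

**Notation.** We write $\|\cdot\|$ for Euclidean and spectral norms, $\|\cdot\|_{\mathrm F}$ for the Frobenius norm, and $L=\log F$. The letter $g$ denotes an independent standard Gaussian vector, and $\gamma_w=\mathcal N(0,wI_d)$. Constants $c,C$ do not depend on $F$ and may change between lines.

**Superposition model.** We use a random version of the multi-dimensional superposition hypothesis of [1]. Features are present independently, and no worst-case coherence condition is imposed.

**Hypothesis 1.** The dictionary consists of $V_1,\dots,V_F\in\mathbb R^{d\times r}$ with independent $\mathcal N(0,1/d)$ entries. An activation is

$$h=\sum_{i=1}^F x_i+\sigma\xi,\qquad x_i=\chi_iV_iz_i,$$

where $\chi_i\sim\mathrm{Bernoulli}(p)$, $z_i\sim\mathcal N(0,I_r)$ and $\xi\sim\mathcal N(0,I_d)$ are independent. The noise level $\sigma\ge0$ is fixed. With $s=pF$, we assume as $F\to\infty$ that

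$$d=F^{o(1)},\qquad s\ge L^{12},\qquad \nu_F:=\sigma^2+\frac{sr}{d}\to\nu\in(0,1].$$

In particular, $s,r=F^{o(1)}$ and $p=F^{-1+o(1)}$. The dictionary is drawn once, and an autoencoder may depend on it arbitrarily. Expectations are taken with the dictionary fixed unless we say otherwise.

**Vector SAEs.** A vector SAE of width $m$ has pre-activations $\langle e_j,h\rangle+\beta_j$, activations $a_j(h)$ and decoder columns $d_j$. Its gate is *pointwise* if each $a_j$ is a function of its own pre-activation. This covers ReLU, JumpReLU, and BatchTopK with a fixed inference threshold. A *TopK* gate selects the $k$ largest pre-activations, breaking ties by index.

**Measuring recovery.** A *labeling* $o:[m]\to[F]$ assigns each latent to a feature. The decoded contribution of feature $i$ is $f_i=\sum_{o(j)=i}a_jd_j$. Following the per-feature evaluation of [4], we define

$$R_i^2(f)=1-\frac{\mathbb E\|f(h)-x_i\|^2}{\mathbb E\|x_i\|^2},\qquad \bar R^2=\frac1F\sum_iR_i^2(f_i).$$

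The zero map scores $0$. The best linear estimator that is also told $\chi_i$ scores $1/(1+\nu)+o(1)$. For a TopK gate, we count the selected latents whose feature is present:

$$\mathrm{Hit}=\mathbb E\,\#\{j:\ j\text{ is selected and }\chi_{o(j)}=1\}.$$

Applying a ReLU after selection can only lower this count.

**Definition 1 (Readouts).** An *$(N,b)$-readout* is a sum of at most $N$ units $\phi_j(E_jh)$, where $E_j\in\mathbb R^{b\times d}$ and $\phi_j:\mathbb R^b\to\mathbb R^d$ is measurable with polynomial growth. A family of $(N,b)$-readouts with $N\le F$, fixed before the dictionary is drawn, is *admissible* if

1. every member satisfies $\|f(h)\|\le F^C(1+\|h\|)$, and
2. some subset of size $\exp(NF^{o(1)})$ approximates every member within $(1+\|h\|)/F$, for all $h$.

Pointwise gates correspond to $b=1$. ReLU readouts with real parameters bounded by $F^C$ are admissible, as rounding to a polynomially fine grid shows. So are JumpReLU units and norm-thresholded groups whose parameters are $O(\log F)$-bit fixed-point numbers. We call a pointwise SAE admissible if, for each $N\le F$, its sums of at most $N$ decoded latents belong to such a family.

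## 3 On the Necessity of Splitting at Every Budget

Let

$$\Delta(\nu)=\tfrac12\big(1/\nu-\log(1+1/\nu)\big)$$

be the Kullback–Leibler divergence of $\mathcal N(0,1+\nu)$ from $\mathcal N(0,\nu)$. It is the evidence that one coordinate carries about the presence of a feature.

**Theorem 1 (Width law).** *Assume Hypothesis 1 and fix $\delta>0$. With probability $1-o(1)$ over the dictionary, the following hold.*

*(a) Let a vector SAE have width $m\le F^{1+\nu-\delta}$ and any labeling. If it is pointwise and admissible, then $\bar R^2\le o(1)$, however many latents are active. If it is TopK, with any real weights and any $k$, then $\mathrm{Hit}/k\le F^{-\delta/(1+\nu)+o(1)}$.*

*(b) If $r/L^2\to\infty$, there is an admissible ReLU SAE with $\lceil F^{\nu+\delta}\rceil$ latents per feature, $(1+o(1))sr$ active latents on average, and $\bar R^2=1/(1+\nu)+o(1)$. Its encoder, used with a TopK gate and $k=\lfloor sr\rfloor$, has $\mathrm{Hit}/k=1-o(1)$.*

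*(c) If $r\ge(1+\delta)L/\Delta(\nu)$, there is a SASA with one group of width $r$ per feature, a Top-$\lfloor s\rfloor$ group gate, and $\bar R^2=1/(1+\nu)+o(1)$. An expected fraction $1-o(1)$ of its selected groups belong to present features.*

Without noise, the critical number of latents per feature is

$$F^{\nu+o(1)}=\exp\Big((1+o(1))\,r\cdot\frac{s\log F}{d}\Big).$$

For a concrete separation, take $\sigma=0$, $r=\lceil2L/\Delta(\nu)\rceil$, $s=L^{12}$ and $d=\lceil sr/\nu\rceil$. Then $d$ is polynomial in $r$. SASA uses $r$ columns per feature, while the vector SAEs in part (a) need $e^{cr}$.

We develop part (a) for the two kinds of gate in turn. In each case we first treat Gaussian noise and then show that interference acts like additional noise.

### 3.1 Pointwise gates

Decoded latents may be large and cancel, so bounding them one at a time is not enough. The next theorem accounts for all cancellations. For $\chi\sim\mathrm{Bernoulli}(p)$ and independent standard Gaussians $z,g\in\mathbb R^n$, let

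$$\mathcal E_n(p,w)=\mathbb E\,\big\|\mathbb E[\chi z\mid\chi z+\sqrt w\,g]\big\|^2$$

be the energy explained by the Bayes estimator in dimension $n$.

**Theorem 2 (Readouts under noise).** *Let $h=\chi Vz+y+\sigma\xi$, where $V\in\mathbb R^{d\times r}$ is any nonzero matrix, $\sigma>0$, and $\chi,z,\xi$ are distributed as in Hypothesis 1 with $0<p<1$. The background $y$ is arbitrary and independent of $(\chi,z,\xi)$. Put $\nu_0=\sigma^2/\|V\|^2$, $r_0=\|V\|_{\mathrm F}^2/\|V\|^2$ and $n=2b-1$. Every $(N,b)$-readout of $\chi Vz$ satisfies*

$$R^2(f)\le\frac{N\,\mathcal E_n(p,\nu_0)}{p\,r_0}\le\frac{Nn}{r_0(1-\alpha/\nu_0)}\Big(\frac p{1-p}\Big)^{\alpha}e^{nG(\alpha)/2}\tag{1}$$

*for all $\alpha\in[0,1]$ with $\alpha<\nu_0$, where $G(\alpha)=-\log(1-\alpha/\nu_0)-\alpha\log(1+1/\nu_0)$.*

For $b=1$, orthonormal $V$ and $y=0$, the first inequality says that $N$ latents explain at most $N$ times what the best single latent explains. A basis attains equality. For $b=1$, $\nu_0\le1$ and $p\le1/3$, the choice $\alpha=\nu_0(1-1/\log(1/p))$ gives

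$$R^2(f)\le5\,\frac N{r_0}\,p^{\nu_0}\log^{3/2}(1/p).$$

The number of latents needed therefore grows as a power of the rarity of the feature.

**Extension to superposition.** When $\sigma=0$, a readout might exploit the exact positions of the other subspaces. We show that it has too few parameters to do so.

**Theorem 3 (Readouts under superposition).** *Assume Hypothesis 1, fix $\delta\in(0,1)$, and let $\mathcal F$ be an admissible family of $(N,b)$-readouts. Suppose that either*

*(i) $b=o(L)$ and $N\le F^{\nu-\delta}$, or*

*(ii) $b\le(1-\delta)L/(2\Delta(\nu))$ and $N\le F^{c}$, for a suitable $c=c(\nu,\delta)>0$.*

*Then, with probability $1-o(1)$, we have $R_i^2(f)\le o(1)$ uniformly over $i\in[F]$ and $f\in\mathcal F$.*

An SAE of width $F^{1+\nu-\delta}$ assigns more than $F^{\nu-\delta/2}$ latents to at most $F^{1-\delta/2}$ features. Since $R_i^2\le1$, case (i) gives the pointwise claim of Theorem 1(a).

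### 3.2 TopK gates

A TopK latent depends on all pre-activations, so Theorem 2 does not apply to it. We instead compare the gate with Top-1 gates on random subsets of its latents, whose selection regions are convex.

**Theorem 4 (TopK under noise).** *Let $h=\sum_{i=1}^F\chi_i\tilde x_i+\sigma\xi$ with $\sigma>0$, $\chi_i\sim\mathrm{Bernoulli}(p)$, $0<p<1$, and all variables independent. Suppose that $\mathbb Ee^{\langle a,\tilde x_i\rangle}\le e^{\tau^2\|a\|^2/2}$ for all $a$ and $i$, and put $\nu_0=\sigma^2/\tau^2$. Every TopK encoder of width $m$, with any labeling, satisfies*

$$\mathrm{Hit}\le\frac{e\,p}{1-p}\;m^{1/(1+\nu_0)}\,k^{\nu_0/(1+\nu_0)}.$$

This covers the features analyzed in [1], which are uniform on a radius-$t$ sphere in an $r$-dimensional subspace and have $\tau^2=t^2/r$. For such features, $\mathrm{Hit}\ge\beta pF$ requires

$$m/F\ge\beta'(\beta'F/k)^{r\sigma^2/t^2},\qquad\beta'=\beta(1-p)/e.$$

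The bound is exponential in $r$ for every $k<\beta'F$.

**Extension to superposition.** A whole TopK encoder has enough parameters to store the dictionary, so counting parameters no longer helps. We use a one-sided comparison between the law of $h$ and a Gaussian that holds for all polyhedra with at most $F^2$ facets (Lemma 6).

**Theorem 5 (TopK under superposition).** *Under Hypothesis 1, with probability $1-o(1)$, every TopK encoder with $k\le m\le F^2$ and every labeling satisfy*

$$\mathrm{Hit}\le F^{-1+o(1)}\,m^{1/(1+\nu)}\,k^{\nu/(1+\nu)},$$

*where the $o(1)$ is uniform.*

This completes Theorem 1(a). If $m\le F^{1+\nu-\delta}$ and $k\le d$, then $\mathrm{Hit}$ itself tends to zero. On a typical input, none of the selected latents belongs to a present feature.

## 4 Matching Constructions

Let $Q_i=V_i(V_i^\top V_i)^{-1/2}$, an orthonormal basis of feature $i$, and let $u_i=Q_i^\top h$.

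**A split dictionary.** Put $N=\lceil F^{\nu+\delta}\rceil$ and $R=\sqrt{(1+\nu_F)r}$. Define $\tau$ by $\bar\Phi(\tau)=r/N$, where $\bar\Phi$ is the standard Gaussian tail. Draw independent $v_1,\dots,v_N\sim\mathcal N(0,I_r)$. Feature $i$ receives the latents and decoder columns

$$a_{ij}=(\langle v_j,u_i\rangle-\tau R)_+,\qquad d_{ij}=\frac{Q_iv_j}{r(1+\nu)}.$$

Each column lies in the feature subspace, and each latent responds to a small cap in it.

**Proposition 1.** *Under Hypothesis 1 with $r/L^2\to\infty$, this SAE has the properties in Theorem 1(b) with probability $1-o(1)$.*

**Group gating.** Let $b$ divide $r$. Cut each $Q_i$ into blocks $Q_{ia}$ of $b$ columns, and form groups with encoder $Q_{ia}^\top$ and decoder $Q_{ia}/(1+\nu)$. The SASA gate keeps the $\lfloor sr/b\rfloor$ groups of largest encoded norm.

**Proposition 2.** *Under Hypothesis 1 with $b\ge(1+\delta)L/\Delta(\nu)$, this autoencoder has $\bar R^2=1/(1+\nu)+o(1)$ with probability $1-o(1)$. The expected number of wrongly selected or wrongly omitted groups is $o(sr/b)$. The same holds if each group is gated by a suitable fixed norm threshold.*

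Taking $b=r$ gives Theorem 1(c).

**Critical group width.** For independently gated groups, Proposition 2 and Theorem 3(ii) place the transition between $L/(2\Delta(\nu))$ and $L/\Delta(\nu)$. Above this range, $r$ columns per feature suffice when $b$ divides $r$. Below it, admissible readouts need a power of $F$. By Theorem 3(i), groups of width $o(\log F)$ do not improve the exponent $\nu$ at all.

## 5 Conclusion & Discussion

For random subspace features in superposition, a vector SAE must either split its features or fail to isolate them, whatever its sparsity budget. The amount of splitting is set by the ratio of background variance to feature variance per coordinate. A sufficiently wide group gate removes this cost.

Our results concern what the architectures can represent, and we do not show that training finds the constructions of Section 4. The lower bounds concern individual features, so they do not rule out accurate reconstruction of $h$ by latents that mix features. For TopK we bound the selected support, and not $\bar R^2$. The proofs require centered features, since a large mean would give a linear test for presence. The noiseless theorems require $F$ to be superpolynomial in $d$, while Theorems 2 and 4 hold at all sizes. The factor of two in the critical group width remains open.

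## Appendix A. Additional Related Work

**Feature splitting.** Besides the covering and $\ell_1$ arguments of [1], splitting has been related to the tiling of manifolds [5, 6], to optimality conditions for dictionary learning [7], and to poor conditioning [8]. Fel et al. [4] derive block sparsity from a Bayesian model and observe that TopK SAEs fragment synthetic features that block architectures recover. To our knowledge, none of these works gives a width lower bound that holds at every budget.

**Linear access and group sparsity.** Garg et al. [9] bound the ambient dimension needed to read every scalar feature with one linear probe in the worst case. Vompa [10] gives high-probability guarantees for linear access. We ask how many nonlinear probes are needed when one per coordinate fails. The statistical benefit of pooling a block is classical [11, 12]. Our results measure the width needed to reproduce that benefit without pooling.

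**Depth separation.** Radial functions are known to be hard for one hidden layer [13, 14]. Closest to Theorem 2 is [15], which combines Hermite expansions with rotational symmetry to separate depths under a bound on the parameters. Our target is close to a linear map when the feature is present and to zero when it is absent, so the difficulty comes from its rarity. Theorem 2 needs no bound on the parameters and yields the exact exponent.

**Sources of the methods.** Lemma 1 uses the trace–rank inequality behind Alon's rank bounds [16]. Lemma 2 combines the hypercontractive sampling idea of Klartag and Regev [17] with Hoeffding's treatment of U-statistics [18]. The gradient bound in Lemma 3 is the Euclidean case of Hamilton's estimate [19]. Lemma 4 is Clarkson–Shor sampling [20]. Lemma 5 is a multiplicative form of the Gaussian interpolation used in [21].

## Appendix B. Proofs of Theoretical Results

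### B.1 Preliminaries

Besides Bernstein's and Chernoff's inequalities, we use four standard facts.

- **Gaussian matrices.** The singular values of an $n_1\times n_2$ standard Gaussian matrix with $n_1\ge n_2$ lie within $\sqrt{n_2}+t$ of $\sqrt{n_1}$, except with probability $2e^{-t^2/2}$.
- **Hypercontractivity.** If jointly Gaussian standard vectors $g,g'$ have cross-covariance $\theta I$ and $\psi\ge0$, then $\mathbb E\psi(g)\psi(g')\le\|\psi(g)\|_{L^{1+|\theta|}}^2$.
- **Log-concavity.** Marginals and convolutions preserve log-concavity. A real log-concave variable satisfies $\mathbb EX^2\le C(\mathbb E|X|)^2$.
- **Spheres.** A uniform unit vector $u\in\mathbb R^n$ satisfies $\mathbb Ee^{\langle a,u\rangle}\le e^{\|a\|^2/(2n)}$.

Under Hypothesis 1, put $\kappa=4(\sqrt r+2\sqrt L)^2/d$. Since $sr\le2d$ for large $F$, we have $\kappa\le CL/s$. Let $V_T$ concatenate the $V_j$ with $j\in T$. Call the dictionary *regular* if

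1. all singular values of every $V_i$ lie in $1\pm\sqrt\kappa/2$;
2. $\|V_T\|\le1+\sqrt{\kappa|T|}/2$ for every $T\subseteq[F]$;
3. $\|p\sum_jV_jV_j^\top-(sr/d)I\|\le F^{-1/3}$.

The dictionary is regular with probability $1-o(1)$. For the first two properties, take $t=2\sqrt{|T|L}$ above and sum over the at most $F^{|T|}$ sets of each size. For the third, apply the same fact to $V_{[F]}$ with $t=\sqrt d$.

For a vector $u$, let $T(u)=\{j:\|V_j^\top u\|^2>\kappa\|u\|^2\}$. Then $\sqrt{\kappa|T(u)|}\le\|V_{T(u)}\|$, so a regular dictionary satisfies

$$|T(u)|\le4/\kappa\le d\quad\text{for every }u.\tag{2}$$

### B.2 Proof of Theorem 2

We first replace a readout by a single function on $\mathbb R^{2b-1}$. The replacement works for all Gaussian scales at once.

**Lemma 1 (Collapse).** *Let $f=\sum_{j=1}^Nf_j:\mathbb R^r\to\mathbb R^r$. Suppose each $f_j$ has polynomial growth and depends only on the projection onto a subspace $U_j$ of dimension at most $b$. With $n=2b-1$, there is $\Phi:\mathbb R^n\to\mathbb R^n$ such that, for every $w>0$,*

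$$\mathbb E\langle\Phi(\sqrt w g'),g'\rangle=\mathbb E\langle f(\sqrt wg),g\rangle,\qquad\mathbb E\|\Phi(\sqrt wg')\|^2\le N\,\mathbb E\|f(\sqrt wg)\|^2,$$

*where $g\in\mathbb R^r$ and $g'\in\mathbb R^n$ are standard Gaussians.*

*Proof.* Choose $O_j\in\mathbb R^{n\times r}$ such that $O_j^\top O_j$ is the projector onto $U_j$. For a Haar-distributed orthogonal matrix $O$ on $\mathbb R^n$, set

$$\Phi(x)=\mathbb E_O\sum_jO\,O_j\,f_j(O_j^\top O^\top x).$$

This construction commutes with scaling the argument, so it suffices to treat $w=1$.

Let $T_l(f)=\mathbb E[f(g)\otimes\mathrm{He}_l(g)]$, where $\mathrm{He}_l$ is the Hermite tensor of order $l$. Parseval's identity reads $\mathbb E\|f(g)\|^2=\sum_l\|T_l(f)\|_{\mathrm F}^2/l!$, and $T_l(f_j)\in\mathbb R^r\otimes\mathrm{Sym}^l(U_j)$. Since $\Phi$ is odd, its even coefficients vanish.

Fix $l=2q-1$. View an order-$2q$ tensor as a square matrix, with the first $q$ indices labeling rows. The row space of $T_l(f_j)$ lies in $\mathrm{Sym}^q(U_j)$. Conjugation by $(OO_j)^{\otimes q}$ therefore preserves its trace, and

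$$\operatorname{tr}T_l(\Phi)=\operatorname{tr}T_l(f).$$

The case $q=1$ is the first claim. The same description of the row spaces bounds the rank of $T_l(f)$ by $N\binom{b+q-1}{q}$. Since $(\operatorname{tr}T)^2\le\operatorname{rank}(T)\|T\|_{\mathrm F}^2$,

$$(\operatorname{tr}T_l(f))^2\le N\binom{b+q-1}{q}\|T_l(f)\|_{\mathrm F}^2.\tag{3}$$

The map $\Phi$ is orthogonally equivariant, so $T_l(\Phi)$ is an invariant tensor. By the first fundamental theorem for the orthogonal group, it is a linear combination of pairings, that is, products of Kronecker deltas over perfect matchings of the indices. It is also symmetric in its last $2q-1$ indices, and permutations of these act transitively on matchings. Hence it is a multiple of the average $\Omega$ of all pairings.

The tensor $\Omega$ is fully symmetric, so $\|\Omega\|_{\mathrm F}^2=\operatorname{tr}\Omega$. Wick's formula gives

$$\operatorname{tr}\Omega=\frac{\mathbb E\|g'\|^{2q}}{(2q-1)!!}=\prod_{a=0}^{q-1}\frac{2b-1+2a}{1+2a}\ge\prod_{a=0}^{q-1}\frac{b+a}{1+a}=\binom{b+q-1}{q}.$$

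Together with (3), this yields

$$\|T_l(\Phi)\|_{\mathrm F}^2=\frac{(\operatorname{tr}T_l(f))^2}{\operatorname{tr}\Omega}\le N\|T_l(f)\|_{\mathrm F}^2.$$

Summing over $l$ proves the second claim. ∎

*Proof of Theorem 2.* For $\varphi:\mathbb R^l\to\mathbb R^l$ and $u=\chi z+\sqrt{\nu_0}g$ in $\mathbb R^l$, define

$$\mathcal G(\varphi)=2\mathbb E\langle\varphi(u),\chi z\rangle-\mathbb E\|\varphi(u)\|^2.$$

Its maximum over all $\varphi$ is $\mathcal E_l(p,\nu_0)$. Write $\mathbb E_1$ and $\mathbb E_0$ for expectations under $u\sim\mathcal N(0,(1+\nu_0)I)$ and $u\sim\mathcal N(0,\nu_0I)$. Then

$$\mathcal G(\varphi)=\frac{2p}{1+\nu_0}\mathbb E_1\langle\varphi(u),u\rangle-p\,\mathbb E_1\|\varphi\|^2-(1-p)\,\mathbb E_0\|\varphi\|^2.$$

If $\varphi$ has the form in Lemma 1 and $\Phi$ is its collapse, it follows that

$$\mathcal G(\varphi)\le N\,\mathcal G(\Phi/N)\le N\mathcal E_n(p,\nu_0).\tag{4}$$

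Since $\nu_0VV^\top\preceq\sigma^2I$, we can write $h=Vu+y'$ with $y'$ independent of $(\chi,z,g)$. Condition on $y'$ and put $\varphi(u)=V^\top f(Vu+y')/\|V\|^2$. This map has the form in Lemma 1, and $\|f\|^2\ge\|V\|^2\|\varphi\|^2$. By (4),

$$2\mathbb E\langle f,\chi Vz\rangle-\mathbb E\|f\|^2\le\|V\|^2\mathcal G(\varphi)\le\|V\|^2N\mathcal E_n.$$

Averaging over $y'$ and dividing by $p\|V\|_{\mathrm F}^2$ gives the first inequality in (1).

For the second, let $\pi(u)=\mathbb P(\chi=1\mid u)$, and let

$$\Lambda(u)=\Big(\frac{\nu_0}{1+\nu_0}\Big)^{n/2}\exp\frac{\|u\|^2}{2\nu_0(1+\nu_0)}$$

be the likelihood ratio. The posterior mean is $\pi(u)u/(1+\nu_0)$, so $\mathcal E_n=p(1+\nu_0)^{-2}\,\mathbb E_1[\pi\|u\|^2]$. Now use

$$\pi\le\min\Big\{1,\frac{p\Lambda}{1-p}\Big\}\le\Big(\frac{p\Lambda}{1-p}\Big)^\alpha,\qquad\mathbb E_1[\Lambda^\alpha\|u\|^2]=\frac{(1+\nu_0)\,n\,e^{nG(\alpha)/2}}{1-\alpha/\nu_0}.\qquad∎$$

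### B.3 Proof of Theorem 3

Let $y_i=h-x_i$ be the background of feature $i$. The next lemma shows that a fixed loss is very unlikely to be substantially smaller on this background than on Gaussian noise.

**Lemma 2 (Sampling by a random dictionary).** *Fix $i$ and a measurable $\psi:\mathbb R^d\to[0,F^C]$ that does not depend on $(V_j)_{j\ne i}$. Suppose $\int\psi\,d\gamma_w\ge a\ge1/2$ whenever $|w-\nu_F|\le1/L$. Then $\mathbb E\psi(y_i)\ge(1-o(1))a$, except with probability $\exp(-F^{1-o(1)})$ over $(V_j)_{j\ne i}$. The $o(1)$ terms are uniform in $\psi$.*

*Proof.* Let $S$ be the set of present features other than $i$, and put $n=|S|$, $t=\|z_S\|$ and $w=\sigma^2+t^2/d$. Call $\omega=(n,t)$ *typical* if $s/2\le n\le2s$ and $|w-\nu_F|\le1/L$. Since $\operatorname{Var}(n)\le s$ and $\operatorname{Var}(w)\le C/s$, this has probability $1-o(1)$.

Fix a typical $\omega$ and put $a_\omega=\int\psi\,d\gamma_w$. Given $\omega$, the set $S$ is uniform and $z_S=tu$, where $u$ is a uniform unit vector in $\mathbb R^{nr}$. For each set $S$ of size $n$, define

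$$U_S=a_\omega^{-1}\,\mathbb E_{u,\xi}\,\psi(tV_Su+\sigma\xi).$$

Averaging over the dictionary gives $\mathbb EU_S=1$.

To bound $\mathbb EU_S^2$, take an independent copy $(u',\xi')$. Given $u$ and $u'$, the two arguments of $\psi$ are jointly Gaussian. Each has law $\gamma_w$, and their correlation $\theta$ satisfies $|\theta|\le|\langle u,u'\rangle|$. The function $\psi/a_\omega$ has mean $1$ and is at most $2F^C$, so its $L^{1+|\theta|}$ norm is at most $(2F^C)^{|\theta|}$. Hypercontractivity gives

$$\mathbb EU_S^2\le\mathbb E(2F^C)^{2|\langle u,u'\rangle|}\le2\exp\frac{2\log^2(2F^C)}{nr}\le3.$$

Since $U_S\ge0$, we obtain $\mathbb Ee^{-\lambda U_S}\le\exp(-\lambda+3\lambda^2/2)$ for $\lambda\ge0$.

Let $\bar U$ be the average of $U_S$ over $S$ and over $\omega$ conditioned to be typical. Put $B=\lfloor(F-1)/(2s)\rfloor$. The average over $S$ is an average, over permutations of the other features, of means over $B$ disjoint sets. Disjoint sets give independent variables. Jensen's inequality therefore yields

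$$\mathbb Ee^{-\lambda B\bar U}\le\exp\big(B(-\lambda+3\lambda^2/2)\big).$$

With $\lambda=1/(3L)$, Markov's inequality gives $\mathbb P(\bar U\le1-1/L)\le e^{-B/(6L^2)}$. Finally, $\mathbb E\psi(y_i)\ge a\,\mathbb P(\omega\text{ is typical})\,\bar U$. ∎

*Proof of Theorem 3.* We first check that the right side of (1) tends to zero whenever $\nu_0\to\nu$. For fixed $\alpha<\nu$, its logarithm is at most

$$\log N-\alpha L+nG(\alpha)/2+o(L).$$

In case (i) we have $n=o(L)$, and any $\alpha>\nu-\delta$ works. In case (ii) we have $n\le(1-\delta)L/\Delta(\nu)$ and $G(\alpha)=2\Delta(\nu)\alpha+O(\alpha^2)+o(1)$. For small fixed $\alpha$, the logarithm is at most $\log N-\alpha\delta L/2+o(L)$, and we take $c=\alpha\delta/4$.

Fix $i$ and condition on a $V_i$ that satisfies the first regularity property. For $f$ in the finite subset of Definition 1, set

$$\ell(y)=\frac{\mathbb E\|f(x_i+y)-x_i\|^2}{p\|V_i\|_{\mathrm F}^2},$$

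so that $1-R_i^2(f)=\mathbb E\ell(y_i)$. Theorem 2 with noise variance $w$ gives $\int\ell\,d\gamma_w\ge1-o(1)$, uniformly for $|w-\nu_F|\le1/L$.

The growth bound in Definition 1 gives $\int\ell^2d\gamma_w\le F^{C'}$. Truncating $\ell$ at $F^{C'+1}$ therefore lowers its integral by at most $1/F$. Applying Lemma 2 to the truncation shows that $R_i^2(f)\le o(1)$, except with probability $\exp(-F^{1-o(1)})$.

In both cases $N\le F^{1-c'}$ for some $c'>0$, so a union bound covers all $i$ and the whole finite subset. For a regular dictionary, $\mathbb E\|h\|^2=F^{o(1)}$. Passing from a member of $\mathcal F$ to its approximation then changes $(1-R_i^2)^{1/2}$ by at most $F^{-1/2+o(1)}$. ∎

### B.4 Proof of Theorem 4

**Lemma 3 (Convex tests).** *Let $A\subseteq\mathbb R^d$ be convex, let $\sigma>0$, and put $q(y)=\mathbb P(y+\sigma g\in A)$.*

*(i) Unless $q\equiv0$, the function $\sqrt{2\log(1/q)}$ is $(1/\sigma)$-Lipschitz.*

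*(ii) If $\mathbb Ee^{\langle a,x\rangle}\le e^{\tau^2\|a\|^2/2}$ for all $a$, then $\mathbb Eq(x)\le q(0)^{\sigma^2/(\sigma^2+\tau^2)}$.*

*Proof.* We may assume $0<q<1$ and, by scaling, $\tau=1$. We have $\nabla\log q(y)=\sigma^{-1}\mathbb E[g\mid y+\sigma g\in A]$. For an event $B$ and $a=\mathbb E[g\mid B]$, Jensen's inequality gives $e^{\|a\|^2}\le e^{\|a\|^2/2}/\mathbb P(B)$. Thus $\|\nabla\log q\|\le\sigma^{-1}\sqrt{2\log(1/q)}$, which proves (i).

The function $\log q$ is concave. Let $y_*$ maximize $\log q(y)-\|y\|^2/2$, so that $\nabla\log q(y_*)=y_*$. Concavity gives $q(y)\le q(y_*)e^{\langle y_*,y-y_*\rangle}$. With $t=\sqrt{2\log(1/q(y_*))}$, it follows that

$$\mathbb Eq(x)\le e^{-(t^2+\|y_*\|^2)/2}.$$

By (i) and Cauchy–Schwarz,

$$2\log\frac1{q(0)}\le\big(t+\|y_*\|/\sigma\big)^2\le(1+\sigma^{-2})(t^2+\|y_*\|^2).$$

Combining the two displays proves (ii). ∎

For a set $J$ of latents and $j\in J$, let $A_j^J$ be the set of inputs on which $j$ ranks first within $J$. For nonempty $J$, these sets are convex and partition $\mathbb R^d$.

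**Lemma 4 (Reduction to Top-1).** *If $J$ contains each latent independently with probability $1/k$, then*

$$\mathrm{Hit}\le e\,p\,k\;\mathbb E_J\sum_{j\in J}\mathbb P(h\in A_j^J\mid\chi_{o(j)}=1).$$

*Proof.* If $j$ is selected at $h$, at most $k-1$ latents precede it. The probability that $J$ contains $j$ and none of them is at least $k^{-1}(1-1/k)^{k-1}\ge1/(ek)$. Average over $h$ given $\chi_{o(j)}=1$, multiply by $p$, and sum over $j$. ∎

*Proof of Theorem 4.* Put $\alpha=\nu_0/(1+\nu_0)$ and let $A$ be convex. Apply Lemma 3(ii) conditionally on the features other than $i$, and then apply Jensen's inequality. This gives

$$\mathbb P(h\in A\mid\chi_i=1)\le\mathbb P(h\in A\mid\chi_i=0)^\alpha\le\frac{\mathbb P(h\in A)^\alpha}{1-p}.$$

Since the cells partition space, $\sum_{j\in J}\mathbb P(h\in A_j^J)^\alpha\le|J|^{1-\alpha}$. Lemma 4 and the bound $\mathbb E|J|^{1-\alpha}\le(m/k)^{1-\alpha}$ finish the proof. ∎

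### B.5 Proof of Theorem 5

Throughout this subsection, $\epsilon=L^{-1/4}$, $\eta=L^{-9/2}$ and $w=\nu_F/(1+\epsilon)^2$.

**Lemma 5 (Multiplicative Gaussian comparison).** *Let $X,Y$ be centered Gaussian vectors with at most $F^2$ coordinates, whose covariances differ entrywise by $O(\eta)$. For all thresholds $\theta_l$,*

$$\mathbb P(X_l\le\theta_l\ \forall l)\le C\,\mathbb P(Y_l\le\theta_l+\epsilon/2\ \forall l)+C/F.$$

*Proof.* Put $\lambda=6L/\epsilon$, $H(x)=F^{-2}\sum_le^{\lambda(x_l-\theta_l)}$ and $\Psi=e^{-H}$. Then $\Psi\ge1/e$ when all $x_l\le\theta_l$, and $\Psi\le e^{-F}$ when some $x_l>\theta_l+\epsilon/2$. Treating the cases $H\le L$ and $H>L$ separately gives

$$\sum_{l,l'}|\partial_l\partial_{l'}\Psi|\le\lambda^2(H+H^2)e^{-H}\le2\lambda^2L^2(\Psi+1/F).$$

Take $X$ and $Y$ independent, and let $\varphi(t)=\mathbb E\Psi(\sqrt tX+\sqrt{1-t}\,Y)+1/F$. Gaussian integration by parts gives

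$$|\varphi'|\le C\eta\lambda^2L^2\varphi\le C\varphi.$$

Hence $\varphi(1)\le C\varphi(0)$, which implies the claim. ∎

**Lemma 6 (Polyhedra under superposition).** *For a regular dictionary, every intersection $A$ of at most $F^2$ closed halfspaces satisfies*

$$\mathbb P(h\in A)\le F^{o(1)}\big(\gamma_w(A)+1/F\big),$$

*uniformly in $A$.*

*Proof.* Rescale by $w^{-1/2}$, so that the reference measure is $\gamma=\gamma_1$. Put $v=(1+\epsilon)^2$. Given the set $S$ of present features, $h$ is centered Gaussian with covariance

$$\Sigma=w^{-1}\Big(\sigma^2I+\sum_{j\in S}V_jV_j^\top\Big).$$

If $\gamma(A)<1/F$, move all bounding hyperplanes outward until the measure equals $1/F$. It therefore suffices to prove $\mathbb P(h\in A)\le F^{o(1)}\gamma(A)$ when $\gamma(A)\ge1/F$.

*Step 1: $A$ is thin in few directions.* Let $\mu=\gamma(\cdot\mid A)$ have mean $\bar x$ and covariance eigenvalues $\lambda_a$. Gaussians maximize entropy for a given covariance, so

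$$L\ge\mathrm{KL}(\mu\|\gamma)\ge\tfrac12\|\bar x\|^2+\tfrac12\sum_a(\lambda_a-1-\log\lambda_a).$$

Thus $\|\bar x\|^2\le2L$, and the span $W$ of the eigenvectors with $\lambda_a\le1/4$ has dimension at most $4L$.

The point $\bar x$ is interior to $A$, so we can write $A=\{x:\langle a_l,x-\bar x\rangle\le1\ \forall l\}$. Under $\mu$, the variable $\langle a_l,x-\bar x\rangle$ is log-concave, centered and at most $1$. Its first absolute moment is at most $2$, so its variance is at most $C$. The projection $a_l^\perp$ of $a_l$ onto $W^\perp$ consequently satisfies $\|a_l^\perp\|\le C$.

*Step 2: the relevant covariances concentrate.* Let $\mathcal U$ consist of the vectors $a_l^\perp$ and an orthonormal basis of $W$. Call $u\in\mathcal U$ *spoiled* if $S$ meets $T(u)$. By (2), this has probability at most $pd$.

For $u,u'\in\mathcal U$, consider

$$\sum_{j\notin T(u)\cup T(u')}\chi_j\langle V_j^\top u,V_j^\top u'\rangle.$$

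Its terms are bounded by $C\kappa$, and its variance is at most $Cs\kappa^2$. By regularity and (2), its mean is $(sr/d)\langle u,u'\rangle+O(F^{-1/3})$. Bernstein's inequality bounds its deviation by $C\kappa\sqrt{sL}\le C\eta$, except with probability $F^{-6}$.

Take a union bound over pairs. Outside an event of probability $F^{-1+o(1)}$, the basis of $W$ is unspoiled and

$$|u^\top\Sigma u'-v\langle u,u'\rangle|\le C\eta\quad\text{for all unspoiled }u,u'\in\mathcal U.\tag{5}$$

*Step 3: comparison given $S$.* Fix such an $S$, and retain only the constraints $l$ for which $a_l^\perp$ is unspoiled. Let $t$ be the projection of $h$ onto $W$. By (5), its covariance $\Gamma$ on $W$ satisfies $\|\Gamma-vI\|\le CL\eta$. Gaussian regression gives

$$\langle a_l^\perp,h\rangle=\langle\zeta_l,\Gamma^{-1}t\rangle+X_l,$$

where $\zeta_l=\operatorname{Cov}(t,\langle a_l^\perp,h\rangle)$ has norm at most $C\sqrt L\eta$, and $X$ is independent of $t$. The covariance of $X$ is within $O(\eta)$, entrywise, of that of $Y_l=\langle a_l^\perp,\sqrt vg\rangle$.

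Except with probability $1/F$, we have $\|t\|^2\le CL$. In this range the regression terms are at most $CL\eta\le\epsilon/2$ in absolute value. Also, the density of $t$ is at most $\exp(CL^2\eta)\le2$ times that of $\mathcal N(0,vI_W)$. For such $t$, the event $h\in A$ implies

$$X_l\le1+\epsilon/2+\langle a_l,\bar x-t\rangle$$

for every retained $l$. Applying Lemma 5 and integrating over $t$ gives

$$\mathbb P(h\in A\mid S)\le C\,\mathbb P_g\big(\langle a_l,\sqrt vg-\bar x\rangle\le1+\epsilon\text{ for all retained }l\big)+C/F.$$

*Step 4: restoring the constraints.* Fix a value of $g$ that violates one of the relaxed constraints. It can satisfy all the retained ones only if its first violated constraint was dropped. This has probability at most $pd$ over $S$. Averaging over $S$ therefore gives

$$\mathbb P(h\in A)\le C\,\mathbb P\big(\langle a_l,\sqrt vg-\bar x\rangle\le1+\epsilon\ \forall l\big)+F^{-1+o(1)}.$$

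The event on the right is $g+\frac\epsilon{1+\epsilon}\bar x\in A$. This shift has norm at most $\epsilon\sqrt{2L}$, and $\gamma(A)\ge1/F$. By Lemma 3(i), the event has probability at most $e^{2\epsilon L}\gamma(A)=F^{o(1)}\gamma(A)$. ∎

*Proof of Theorem 5.* Assume the dictionary is regular. The closure $A$ of a nonempty cell $A_j^J$ is an intersection of at most $F^2$ closed halfspaces, and it has the same $\gamma_w$-measure as the cell.

The law of $y_i$ is at most $(1-p)^{-1}$ times the law of $h$. Apply Lemma 6 to the translates $A-V_iz$, average over $z$, and then apply Lemma 3(ii). This gives

$$\mathbb P(h\in A\mid\chi_i=1)\le F^{o(1)}\big(\mathbb P(V_iz+\sqrt wg\in A)+1/F\big)\le F^{o(1)}\big(\gamma_w(A)^\alpha+1/F\big),$$

where $\alpha=w/(w+\max_i\|V_i\|^2)=\nu/(1+\nu)+o(1)$. Summing over the partition and using Lemma 4 as before,

$$\mathrm{Hit}\le F^{-1+o(1)}\,k\,\Big[(m/k)^{1/(1+\nu)}+\frac m{kF}\Big].$$

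If $m/k\le F^{1+\nu}$, the second term is at most $(m/k)^{\nu/(1+\nu)}$. Since $\nu\le1$, it is dominated by the first. If $m/k>F^{1+\nu}$, the claimed bound follows from $\mathrm{Hit}\le k$. ∎

### B.6 Proofs of Propositions 1 and 2

We compare both constructions with the oracle $f_i^\circ=\chi_iQ_iu_i/(1+\nu)$. For a regular dictionary, $y_i$ has covariance $\nu I+o(1)$ in spectral norm. Hence, uniformly in $i$,

$$\mathbb E\|f_i^\circ-x_i\|^2=pr\,\frac{\nu^2+\nu+o(1)}{(1+\nu)^2},\qquad\mathbb E\|x_i\|^2=(1+o(1))pr.$$

The oracle therefore has $\bar R^2=1/(1+\nu)+o(1)$.

From now on, expectations also average over the dictionary and the construction. By Markov's inequality and the triangle inequality, the claims about $\bar R^2$ follow from

$$\sum_i\mathbb E\|f_i-f_i^\circ\|^2=o(sr).\tag{6}$$

Markov's inequality transfers the counting estimates below in the same way.

Under this joint law,

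$$u_i=\chi_iB_iz_i+\sqrt{w_i}\,g,\qquad B_i=(V_i^\top V_i)^{1/2},\qquad w_i=\sigma^2+\frac1d\sum_{j\ne i}\chi_j\|z_j\|^2,$$

with $\chi_i,B_i,z_i,w_i,g$ independent. Bernstein's inequality and the singular value bound give, for $0\le t\le1$,

$$\mathbb P\big(|w_i-\nu_F|+\|B_i-I\|>t\big)\le Ce^{-cst^2}.\tag{7}$$

*Proof of Proposition 1.* Write $u=u_i$, $x=\tau R/\|u\|$ and $\varrho=\bar\Phi(x)/\bar\Phi(\tau)$. We have $f_i=Q_i\hat u/(1+\nu)$, where $\hat u=r^{-1}\sum_jv_ja_{ij}$. Gaussian integration by parts gives $\mathbb E[\hat u\mid u]=\varrho u$.

For $x\ge1$ and a standard normal $Z$,

$$\mathbb E\big[\|\hat u-\varrho u\|^2\mid u\big]\le\frac N{r^2}\|u\|^2\,\mathbb E\big[(r-1+Z^2)(Z-x)_+^2\big]\le C\varrho\|u\|^2(x^{-2}+r^{-1}).\tag{8}$$

The last step uses that, given $Z>x$, the excess $Z-x$ is stochastically dominated by an exponential variable of rate $x$. Given $u$, the number of positive latents of feature $i$ is binomial with mean $\varrho r$.

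Let $D=\big|\|u\|/\sqrt r-\sqrt{\chi_i+\nu_F}\big|$. By (7) and concentration of Gaussian norms,

$$\mathbb P(D>t\mid\chi_i)\le Ce^{-c\min(r,s)t^2},\qquad0\le t\le1.$$

The event $D>L^{-1/4}$ has probability smaller than every power of $1/F$. The counts and squared errors have polynomially bounded second moments, so Cauchy–Schwarz lets us discard this event. Note also that $\tau^2=(2+o(1))(\nu+\delta)L$.

If $\chi_i=1$, then $|\log\varrho|\le CLD$. Since $\min(r,s)/L^2\to\infty$, we get $\varrho\to1$ in mean square. By (8), the conditional expected squared error $\|\hat u-u\|^2$ is $o(r)$. The number of positive latents differs from $r$ by $o(r)$ in expected absolute value.

If $\chi_i=0$, then $x^2=(1+o(1))\tau^2(1+\nu)/\nu$, so

$$\varrho=(r/N)^{1/\nu+o(1)}=F^{-1-\delta/\nu+o(1)}.$$

Summed over all absent features, both the expected decoded energy and the expected number of positive latents are $o(1)$.

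This proves (6). It also shows that the number of positive latents differs from $sr$ by $o(sr)$ in expected absolute value. One of the TopK set and the positive set contains the other, so $\mathrm{Hit}=(1-o(1))k$. Finally, all weights are polynomially bounded with probability $1-o(1)$. ∎

*Proof of Proposition 2.* Put $k=\lfloor sr/b\rfloor$ and $u_{ia}=Q_{ia}^\top h$. Let $\mathcal P$ be the set of groups of present features, and let $\mathcal T$ be the selected set. For a small constant $\varepsilon>0$, let

$$\mathcal B=\{(i,a):\|u_{ia}\|^2>(1+\nu-\varepsilon)b\}.$$

By (7) and $b\to\infty$, a present group lies in $\mathcal B$ with probability $1-o(1)$.

By (7), $w_i\le\nu+\varepsilon$ outside an event of probability smaller than every power of $1/F$. Given this bound, Chernoff's inequality shows that an absent group lies in $\mathcal B$ with probability at most

$$\exp\Big(-\frac b2(x-1-\log x)\Big),\qquad x=\frac{1+\nu-\varepsilon}{\nu+\varepsilon}.$$

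As $\varepsilon\to0$, the rate $\frac12(x-1-\log x)$ tends to $\Delta(\nu)$. For small $\varepsilon$, the probability is therefore at most $F^{-1-\delta/2}$. There are $F^{1+o(1)}$ groups, so $\mathbb E|\mathcal B\triangle\mathcal P|=o(k)$.

We also have $\mathbb E\big||\mathcal P|-k\big|=o(k)$. The sets $\mathcal T$ and $\mathcal B$ are nested, so $|\mathcal T\triangle\mathcal B|=\big||\mathcal B|-k\big|$. It follows that $\mathbb E|\mathcal T\triangle\mathcal P|=o(k)$.

Blocks of one feature are orthogonal. For any constant $C_0$,

$$\sum_i\mathbb E\|f_i-f_i^\circ\|^2\le C_0b\,\mathbb E|\mathcal T\triangle\mathcal P|+\sum_{i,a}\mathbb E\big[\|u_{ia}\|^2\,\mathbf 1\{\|u_{ia}\|^2>C_0b\}\big].$$

The first term is $o(sr)$. Since $b\ge L/\Delta(\nu)$, the bound (7), Chernoff's inequality and Cauchy–Schwarz make the second term $o(1)$ for large $C_0$. This proves (6). Replacing $\mathcal T$ by $\mathcal B$ proves the claim for a fixed threshold. ∎
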